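\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\lG{\ell_{\mathcal{G}}}
\def\lP{\ell_{\mathcal{P}}}

\begin{document}

\title{Feedback and Broadcast Capacity in Semi-martingale Channels with Many Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a semi-martingale channel at signal-to-noise ratio (SNR) $\gamma$ has the form $\gamma C$, with or without feedback. We study the broadcasting of independent messages over such a channel to receivers with independent noises, grouped into classes with SNRs $\gamma_1\geq\dots\geq\gamma_L$. The input alphabet is finite, and relative jump intensities are bounded above and away from zero. Without feedback, time sharing is optimal: the total rates of the classes satisfy $\sum_j R_j/\gamma_j\leq C$. We prove that if the classes may be arbitrarily large, and the outputs are fed back during a positive but vanishing fraction of the time, then the capacity region is exactly $\{R_j+\dots+R_L\leq\gamma_jC \text{ for all } j\}$. For widely separated SNRs, all classes thus approach their single-receiver capacities simultaneously. Full feedback enlarges this region by at most a constant factor, which is $4$ in the Gaussian case and otherwise depends only on the intensity bounds. Both statements also hold for the discrete-time Gaussian channel under a power constraint. In particular, feedback can lower the energy needed to broadcast in independent white Gaussian noises by an unbounded factor. The construction needs very many receivers: with $J$ receivers and suitable SNRs, the factor we obtain is $(\frac12-o(1))\ln\ln J$. The main tools are the infinite divisibility of the log-likelihood ratio and a super-martingale built from reverse hypercontractivity.
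\end{abstract}

\section{Introduction}

The rate at which a message $\alpha$ can be sent over a continuous-time channel is governed by its mutual information with the output path $Y^T$. For the white Gaussian channel, Duncan~\cite{Duncan} expressed this quantity through the causal mean squared error, and Kadota, Zakai and Ziv~\cite{KZZ} allowed the input to depend on past outputs. Kabanov~\cite{Kabanov} treated the Poisson channel. Jiao, Venkat and Weissman~\cite{JVW} placed both models in the family of \emph{semi-martingale channels}, in which the input $X_t$ sets the drift and the jump intensities of the output. Under regularity conditions they proved that, at SNR $\gamma$,
\begin{equation}\label{eqn.jvw}
I(\alpha;Y^T)=\gamma\int_0^T\bE\,\ell\bigl(X_t,\bE[X_t|Y^{t-}]\bigr)\,dt,
\end{equation}
where $\ell$ is a Bregman divergence determined by the channel.

The classical application of such a formula concerns feedback. The conditional mean is at least as good as any constant estimate, so (\ref{eqn.jvw}) is at most $\gamma CT$, where $C$ is the largest possible value of $\bE\,\ell(X,\bE X)$. Codes without feedback attain this bound. Capacity is therefore linear in the SNR, and feedback does not change it.

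This paper examines what remains of that conclusion when one input drives many receivers with different SNRs. We first recall three lines of work.

\subsubsection{Broadcasting without feedback}
The capacity region of the discrete-time Gaussian broadcast channel is due to Cover~\cite{Cover} and Bergmans~\cite{Bergmans}. At infinite bandwidth it reduces to time sharing. See Lapidoth, Telatar and Urbanke~\cite{LTU}, who also treat degraded Poisson channels, and Liu and Han~\cite{LiuHan}. With SNRs $\gamma_1\geq\dots\geq\gamma_L$, the time-sharing region is
\begin{equation}\label{eqn.T}
\cT=\Bigl\{R\in\bR_+^L:\ \sum_{j=1}^L \frac{R_j}{\gamma_j}\leq C\Bigr\}.
\end{equation}

\subsubsection{Broadcasting with feedback}
El Gamal~\cite{ElGamal} showed that feedback is useless on physically degraded channels. Ozarow and Leung~\cite{OL} showed that it helps when the Gaussian noises are independent. Both situations are discussed in continuous time in~\cite{LiuHan}. Rate-limited or noisy feedback can also help~\cite{WuWigger,Ravi}.

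For $K$ receivers with independent noises and a common SNR $P$, linear feedback achieves the sum rate $\frac12\ln(1+\phi P)$ for some $\phi\in[1,K]$~\cite{AMF}. This gain sits inside the logarithm, and $\phi\to1$ as $P\to0$. For two receivers with independent noises, the duality theorem of~\cite{ASW} implies that no linear-feedback scheme needs less energy than wideband time sharing. Large multiplicative gains in rate are known for strongly correlated noises~\cite{GLSW,AMF}, for erasure channels with long packets~\cite{Wang}, and for multi-antenna fading channels~\cite{MAT}. We know of no such result for a non-fading Gaussian channel with independent noises.

\subsubsection{Receivers that know other messages}
Suppose that each receiver is given, in advance, the messages of all stronger receivers. One random codebook, indexed by all the messages, then achieves the \emph{nested region}
\begin{equation}\label{eqn.N}
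\cN=\Bigl\{R\in\bR_+^L:\ \sum_{l=j}^L R_l\leq\gamma_jC,\quad j=1,\dots,L\Bigr\}.
\end{equation}
This kind of coding was studied by Tuncel~\cite{Tuncel}, Wu~\cite{Wu}, and Kramer and Shamai~\cite{KS}. The region $\cN$ can exceed $\cT$ by a factor close to $L$. It seems out of reach for an ordinary broadcast channel, since the side information that a weak receiver needs may far exceed its capacity.

We show that feedback from many receivers supplies this side information at negligible cost. Let there be many receivers at each SNR, with independent noises, and let $R_j$ be the total rate of class $j$. Our results are the following.
\begin{enumerate}
\item Consider a semi-martingale channel with a finite input alphabet and with relative jump intensities bounded above and away from zero. With arbitrarily large classes and feedback during a vanishing fraction of the time, the capacity region is exactly $\cN$.
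\item For the same channels, full feedback enlarges $\cN$ by at most a factor that does not depend on the SNRs or on the number of receivers. The largest feedback gain for a given range of SNRs is therefore of order $1+\ln(\gamma_1/\gamma_L)$.
\item For the power-limited white Gaussian channel with arbitrarily large classes, we find the least energy per nat within a factor $4$. Feedback replaces the mean of the noise levels by their weak $L^1$ norm.
\item For the discrete-time Gaussian channel, the exact region of item 1 holds with $\frac12\ln(1+\gamma_jP)$ in place of $\gamma_jC$, and the factor in item 2 is $4$.
\end{enumerate}

The code rests on one observation. The log-likelihood ratio of a semi-martingale channel is infinitely divisible, so it is unbounded on every time interval, however short. If a long packet is sent in a very short signal, almost every receiver learns nothing. A rare receiver, however, decodes the packet and can tell that it has done so. Feedback reveals this receiver to the transmitter, which serves it next.

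The decoding rule for the short signal is a threshold rule with erasures, as in Forney~\cite{Forney}. Keeping only unusually reliable observations is known as post-selection in key distribution~\cite{Silberhorn}. Serving a fortunate user is the idea of multiuser diversity~\cite{KH,VTL}, although here there is no fading and the selected receiver's channel is no better afterwards. The use of reverse hypercontractivity for converse theorems is due to Liu, van Handel and Verd\'u~\cite{LHV}; see also~\cite{LO}. We apply it one time step at a time, so that it tolerates feedback.

Section~\ref{sec.prelim} describes the model. Section~\ref{sec.main} states the results, Section~\ref{sec.proofs} proves them, and Section~\ref{sec.conclusion} lists what is left open. Information is measured in nats.

\section{Preliminaries}\label{sec.prelim}

\subsection{Semi-martingale channels}

Fix a L\'evy measure $\nu$ on $\bR_0=\bR\setminus\{0\}$ and constants $0<\lambda_-\leq1\leq\lambda_+<\infty$. Put $\kappa=\lambda_+/\lambda_-$. Let $\cX$ be the convex set of pairs $x=(\beta,\lambda)$ with $\beta\in\bR$, $\lambda:\bR_0\to[\lambda_-,\lambda_+]$ and $\lambda-1\in L^2(\nu)$. Functions equal $\nu$-almost everywhere are identified.

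While the input is held at $x$, the output at SNR $\gamma$ has two independent components. One is the continuous process $\sqrt\gamma\beta t+W_t$, where $W$ is a standard Brownian motion. The other is a Poisson random measure of jumps with intensity $\gamma\lambda(z)\nu(dz)dt$. In~\cite{JVW} the two are combined into one process, from which both can be recovered. The white Gaussian channel is the case $\nu=0$. The Poisson channel with dark current is the case in which $\nu$ is a point mass and $\beta=0$.

The loss function of the channel is
\begin{equation}
\ell\bigl((\beta,\lambda),(\beta',\lambda')\bigr)=\lG(\beta,\beta')+\int_{\bR_0}\lP(\lambda(z),\lambda'(z))\,\nu(dz),
\end{equation}
where $\lG(u,v)=\frac12(u-v)^2$ and $\lP(u,v)=u\ln(u/v)-u+v$. Both partial derivatives of $\lP$ are bounded by $|u-v|/\lambda_-$ on $[\lambda_-,\lambda_+]^2$. Hence $\ell$ is finite and continuous for the metric of $\bR\times L^2(\nu)$. Since $\ell$ is a Bregman divergence, $y=\bE X$ minimizes $\bE\,\ell(X,y)$.

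Let $P_x$ be the law of the output over an interval of length $\Delta$ at SNR $\gamma$. We use three standard properties of Gaussian and Poisson laws.
\begin{itemize}
\item[(P1)] The laws $P_x$, $x\in\cX$, are mutually absolutely continuous, and
\begin{equation}
D(P_x\|P_y)=\gamma\Delta\,\ell(x,y),\qquad
\int\frac{dP_x}{dP_y}\frac{dP_{x'}}{dP_y}\,dP_y=e^{\gamma\Delta\langle x-y,\,x'-y\rangle_y}.
\end{equation}
Here $\langle(a,f),(a',f')\rangle_y=aa'+\int (ff'/\lambda)\,d\nu$ for $y=(\beta,\lambda)$.
\item[(P2)] An output at a lower SNR can be produced from one at a higher SNR without knowing the input. One scales the continuous component and adds noise to it, and one thins the jumps.
\item[(P3)] Given the input, $m$ independent outputs at SNR $\gamma$ have a sufficient statistic that is distributed as one output at SNR $m\gamma$.
\end{itemize}

\begin{assumption}\label{ass.finite}
The input takes values in a finite set $\cA\subset\cX$ with at least two elements.
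\end{assumption}

Under this assumption define
\begin{equation}
C=\max_\pi\ \bE_\pi\,\ell(X,\bE_\pi X)>0,
\end{equation}
where $\pi$ ranges over the laws on $\cA$. Let $\pi^*$ be a maximizer and $x^*$ its mean. The next lemma contains the familiar fact that one receiver has capacity $\gamma C$.

\begin{lemma}\label{lemma.single}
Under Assumption~\ref{ass.finite}, $\ell(x,x^*)\leq C$ for all $x\in\cA$. If $X\sim\pi^*$ is held for a time $\Delta$, then $I(X;Y^\Delta)=\gamma\Delta C-O(\Delta^2)$ as $\Delta\to0$.
\end{lemma}

\begin{IEEEproof}
Let $x_\epsilon$ be the mean of $(1-\epsilon)\pi^*+\epsilon\delta_x$. Then
\[
C\geq(1-\epsilon)\bE_{\pi^*}\ell(X,x_\epsilon)+\epsilon\,\ell(x,x_\epsilon)\geq(1-\epsilon)C+\epsilon\,\ell(x,x_\epsilon).
\]
Thus $\ell(x,x_\epsilon)\leq C$, and we let $\epsilon\to0$.

By (P1), $I(X;Y^\Delta)=\gamma\Delta C-D(P_{Y^\Delta}\|P_{x^*})$. By Jensen's inequality and (P1), the last divergence is at most $\ln\bE\exp(\gamma\Delta\langle X-x^*,X'-x^*\rangle_{x^*})$, where $X'$ is an independent copy of $X$. The inner product is bounded and has mean zero, so this is $O(\Delta^2)$.
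\end{IEEEproof}

\subsection{Broadcasting with feedback}

There are $L$ classes of $K$ receivers each. The receivers of class $j$ have SNR $\gamma_j$, where $\gamma_1\geq\dots\geq\gamma_L>0$. Receiver $k$ wants a message $\alpha_k$ and decodes it from its own output $Y_k$. The messages are independent and uniform on finite sets.

\begin{definition}\label{def.code}
A code of duration $T$ with feedback fraction $\delta\in[0,1]$ divides $[0,T]$ into finitely many slots, which may be arbitrarily short. Some slots, fixed in advance and of total length at most $\delta T$, are \emph{feedback slots}. The input is constant on each slot. It is a function of the messages and of the outputs of all receivers in earlier feedback slots. Given the past, the receivers' outputs in a slot are independent.
\end{definition}

A vector $R$ is achievable if, as $T\to\infty$, there are codes with vanishing error probability in which each message of class $j$ has at least $e^{TR_j/K}$ values. Let $\cC_\delta(K)$ be the closure of the set of achievable vectors, and put
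\begin{equation}
\cC_\delta=\overline{\bigcup_{K\geq1}\cC_\delta(K)},\qquad \cC_{0+}=\bigcap_{\delta>0}\cC_\delta .
\end{equation}
Thus $T\to\infty$ first, then $K\to\infty$, and finally $\delta\to0$. No feedback corresponds to $\delta=0$, and full feedback to $\delta=1$.

\subsection{Reverse hypercontractivity}

A \emph{test function} is a positive measurable function with bounded logarithm. For a kernel $V$ write $Vf(u)=\int f(y)V(dy|u)$. For probability measures $p,q$ and a test function $g$, the Gibbs variational inequality states that
\begin{equation}\label{eqn.gibbs}
\int\ln g\,dp\leq D(p\|q)+\ln\int g\,dq .
\end{equation}
We also need the following case of Borell's reverse hypercontractive inequality.

\begin{lemma}[\cite{Borell}; see also \cite{MOS}]\label{lemma.borell}
Let $G,G'$ be independent standard Gaussian variables and let $0<\eta<1$. For every test function $f$ on $\bR$,
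\begin{equation}
\ln\bE f(G)^\eta\leq\eta\,\bE\ln\bE\bigl[f(\sqrt{1-\eta}\,G+\sqrt\eta\,G')\bigm|G\bigr].
\end{equation}
\end{lemma}

\section{Main results}\label{sec.main}

\subsection{The capacity region}

Recall the regions $\cT$ and $\cN$ from (\ref{eqn.T}) and (\ref{eqn.N}). The first theorem extends the known Gaussian result and serves as the baseline.

\begin{theorem}\label{thm.nofeedback}
Under Assumption~\ref{ass.finite}, $\cC_0(K)=\cT$ for every $K$.
\end{theorem}

For $0<\eta<1$ define
\begin{equation}\label{eqn.B}
\theta_\eta=\frac{2\kappa-1}{(2\kappa)^{1/(1-\eta)}-1},\qquad
B_\eta=\begin{cases}1/(1-\eta),&\nu=0,\\ 2/\theta_\eta,&\nu\neq0.\end{cases}
\end{equation}
The following is our main result.

\begin{theorem}\label{thm.main}
Under Assumption~\ref{ass.finite}, for all $\delta\in(0,1]$ and $\eta\in(0,1)$,
\begin{equation}\label{eqn.main}
\cN\ \subseteq\ \cC_\delta\ \subseteq\ \frac{1-\delta+\delta B_\eta}{\eta}\,\cN .
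\end{equation}
In particular,
\begin{equation}
\cC_{0+}=\cN .
\end{equation}
If $\nu=0$, then $\cC_\delta\subseteq(1+\sqrt\delta)^2\cN$. For any $\nu$, we have $\cC_1\subseteq4(2\kappa+1)\cN$.
\end{theorem}

The region $\cN$ contains the point $R_j=(\gamma_j-\gamma_{j+1})C$, where $\gamma_{L+1}=0$. At this point the weakest class gets its whole single-receiver capacity. Every other class loses only the fraction $\gamma_{j+1}/\gamma_j$ of its own. Without feedback, giving the weakest class that rate would leave nothing for the others.

\subsection{The feedback gain}

The \emph{feedback gain} is the least factor by which $\cT$ must be dilated to contain the feedback region:
\begin{equation}
g_\delta=\max_{R\in\cC_\delta}\ \sum_{j=1}^L\frac{R_j}{\gamma_jC}.
\end{equation}

\begin{corollary}\label{cor.gain}
Under Assumption~\ref{ass.finite},
\begin{equation}
g_{0+}=1+\sum_{j=2}^L\Bigl(1-\frac{\gamma_j}{\gamma_{j-1}}\Bigr),\qquad g_{0+}\leq g_1\leq 2B_{1/2}\,g_{0+}.
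\end{equation}
For fixed $L$, the supremum of $g_{0+}$ over the SNRs is $L$. For fixed largest and smallest SNRs, its supremum over $L$ and the intermediate SNRs is $1+\ln(\gamma_{\max}/\gamma_{\min})$.
\end{corollary}

\subsection{Special cases: Gaussian channels under a power constraint}

\subsubsection{White Gaussian channel}
Let $\nu=0$. In place of Assumption~\ref{ass.finite}, allow all real inputs subject to $\bE\int_0^T\beta_t^2dt\leq PT$. Define $\cT$ and $\cN$ with $C=P/2$.

\begin{theorem}\label{thm.white}
For the power-limited white Gaussian channel, $\cC_0(K)=\cT$ for every $K$, and $\cN\subseteq\cC_\delta\subseteq4\cN$ for every $\delta\in(0,1]$.
\end{theorem}

This can be read in terms of energy. Fix the proportions $p_j=R_j/\sum_lR_l$. Let $N$ equal $1/\gamma_j$ with probability $p_j$, so that $N$ is the noise level at the destination of a randomly chosen nat. The least energies per nat, without feedback and with feedback from arbitrarily large classes, satisfy
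\begin{equation}
\mathcal{E}_{\mathrm{no\,fb}}=2\,\bE N,\qquad
\tfrac12\sup_{t>0}t\,\bP(N\geq t)\ \leq\ \mathcal{E}_{\mathrm{fb}}\ \leq\ 2\sup_{t>0}t\,\bP(N\geq t).
\end{equation}

The next theorem shows how many receivers suffice for a given gain.

\begin{theorem}\label{thm.number}
For the power-limited white Gaussian channel with feedback and $J$ receivers in total, there are SNRs $\gamma_{(k)}$ and achievable individual rates $R_{(k)}$ such that
\begin{equation}
\sum_{k=1}^J\frac{R_{(k)}}{\gamma_{(k)}P/2}\geq\Bigl(\frac12-o(1)\Bigr)\ln\ln J\qquad(J\to\infty).
\end{equation}
Without feedback the left side is at most $1$.
\end{theorem}

\subsubsection{Discrete-time Gaussian channel}
Now a receiver of class $j$ observes $\sqrt{\gamma_j}X_i$ plus its own independent standard Gaussian noise, for $i=1,\dots,n$. The input satisfies $\sum_i\bE X_i^2\leq nP$. The outputs of at most $\delta n$ channel uses, fixed in advance, are fed back. The regions $\cC_\delta$ are defined as before, with rates per channel use.

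\begin{theorem}\label{thm.discrete}
For the discrete-time Gaussian channel with any $P>0$,
\begin{equation}\label{eqn.discrete}
\cC_{0+}=\Bigl\{R\in\bR_+^L:\ \sum_{l=j}^LR_l\leq\tfrac12\ln(1+\gamma_jP),\quad j=1,\dots,L\Bigr\},
\end{equation}
and $\cC_1\subseteq4\,\cC_{0+}$.
\end{theorem}

\section{Proofs}\label{sec.proofs}

\subsection{The inner bound in Theorem~\ref{thm.main}}

We begin with the short signal, which we call a \emph{beacon}.

\begin{lemma}\label{lemma.beacon}
Let Assumption~\ref{ass.finite} hold. Fix an SNR $\gamma>0$, a duration $\tau>0$, an integer $d\geq0$ and $\epsilon\in(0,1)$. There are input signals of duration $\tau$, one for each string in $\{0,1\}^d$, and a decoder that either \emph{sleeps} or \emph{wakes} and outputs a string, such that:
\begin{enumerate}
\item the probability $p$ of waking is positive and is the same for all strings;
\item for every string, the conditional probability of a wrong output, given that the decoder wakes, is at most $\epsilon$.
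\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $d=0$ the decoder always wakes. Let $d\geq1$ and choose distinct $x,x'\in\cA$. Give each bit two slots of length $\tau/(2d)$. Send $(x,x')$ for the bit $0$ and $(x',x)$ for the bit $1$. Let $\Lambda$ be the log-likelihood ratio of $0$ against $1$. Exchanging the two slots shows that the law of $\Lambda$ under $\bP_1$ equals the law of $-\Lambda$ under $\bP_0$.

We claim that $\bP_0(|\Lambda|\geq t)>0$ for every $t$. Cutting each slot into $n$ equal pieces writes $\Lambda$ as a sum of $n$ i.i.d.\ terms. If $|\Lambda|\leq t$ almost surely, then each term lies in $[-t/n,t/n]$ almost surely, so $\Lambda$ has variance at most $t^2/n$. Since $n$ is arbitrary, $\Lambda$ is constant and $\bP_0=\bP_1$. This contradicts (P1), because $\ell(x,x')>0$.

Put $t=\ln(d/\epsilon)$. The decoder wakes if $|\Lambda|\geq t$ for all $d$ bits, and it then decides each bit by the sign of $\Lambda$. Thus $p=\bP_0(|\Lambda|\geq t)^d>0$ for every string. Moreover,
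\[
\bP_0(\Lambda\leq-t)\leq e^{-t}\,\bP_1(\Lambda\leq-t)=e^{-t}\,\bP_0(\Lambda\geq t).
\]
The observations of different bits are independent. Given that the decoder wakes, each bit is therefore wrong with probability at most $e^{-t}=\epsilon/d$.
\end{IEEEproof}

Fix $\delta>0$ and $R\in\bR_+^L$ with $\sum_{l\geq j}R_l<\gamma_jC$ for all $j$. Fix $\epsilon\in(0,1/6)$ and an integer $m$ with $e^{-m}\leq\epsilon$.

\emph{Step 1: the data code.}
By Lemma~\ref{lemma.single}, we can choose $\Delta$ so that, for every $j$, the mutual information $I(X;Y^\Delta)$ at SNR $\gamma_j$ exceeds $\Delta\sum_{l\geq j}R_l$. For large $n$ put $b_j=\lfloor n\Delta R_j/\ln2\rfloor$. For each tuple $(w_1,\dots,w_L)$ with $w_j\in\{0,1\}^{b_j}$, draw a codeword of $n$ i.i.d.\ symbols from $\pi^*$. Each symbol is held for a time $\Delta$.

A receiver of class $j$ that knows $(w_1,\dots,w_{j-1})$ faces a random code with $2^{b_j+\dots+b_L}$ codewords. The rate of this code is below the mutual information. By the random coding theorem, for all large $n$ there is one codebook for which these $L$ decoders all have error probability at most $\epsilon$ when the tuple is uniform.

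\emph{Step 2: one block.}
For class $j$ take a beacon from Lemma~\ref{lemma.beacon} with $\gamma=\gamma_j$, $\tau=1/L$ and $d=b_1+\dots+b_{j-1}$. Let $p_j$ be its waking probability. Use $K_j=\lceil m/p_j\rceil$ receivers of class $j$; this is possible once $K\geq\max_jK_j$. For each such receiver $k$, let $v_k\in\{0,1\}^{b_j}$ be a packet held by the transmitter. The packets are independent and uniform.

For $j=1,\dots,L$ in turn, the transmitter does the following.
\begin{enumerate}
\item It sends $(w_1,\dots,w_{j-1})$ with the beacon of class $j$, in feedback slots.
\item It finds the lowest-numbered receiver $k_j$ of class $j$ that wakes. If none wakes, $k_j$ is the first receiver of the class.
\item It sets $w_j=v_{k_j}$.
\end{enumerate}
It then sends the data codeword of $(w_1,\dots,w_L)$, without feedback. The block has duration $n\Delta+1$. Its feedback fraction is $1/(n\Delta+1)$, which is at most $\delta$ for large $n$.

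A sleeping receiver outputs an erasure. A waking receiver $k$ of class $j$ runs the data decoder of its class with the string it read from the beacon. It outputs its estimate of $w_j$, which we call $\hat v_k$. It is not told whether it was selected.

\emph{Step 3: the information delivered.}
The index $k_j$ and the strings $w_1,\dots,w_{j-1}$ are jointly independent of the packets of class $j$. Hence $(w_1,\dots,w_L)$ is uniform.

Given the beacon input, the receivers of class $j$ act independently. So none wakes with probability $(1-p_j)^{K_j}\leq e^{-m}\leq\epsilon$. The probability that $k_j$ wakes with a wrong string is at most $\epsilon$. Since $k_j$ is chosen before the data codeword is sent, its data decoder, if given the true string, errs with probability at most $\epsilon$. Summing over the receivers of class $j$, we obtain
\[
\sum_k\bP(\hat v_k=v_k)\geq1-3\epsilon,\qquad \sum_k\bP(k\text{ wakes})=K_jp_j\leq m+1 .
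\]
Apply Fano's inequality on the event that $k$ wakes, and bound the entropy by $b_j\ln2$ on its complement. This gives
\[
H(v_k|\hat v_k)\leq\bigl(1-\bP(\hat v_k=v_k)\bigr)b_j\ln2+\bP(k\text{ wakes})\ln2 .
\]
Therefore
\begin{equation}\label{eqn.block}
\sum_{k\text{ in class }j}I(v_k;\hat v_k)\geq(1-3\epsilon)\,b_j\ln2-(m+1)\ln2 .
\end{equation}

\emph{Step 4: the outer code.}
Repeating the block defines a discrete memoryless channel with inputs $(v_k)$ and outputs $(\hat v_k)$. Encode each message by its own i.i.d.\ uniform random codebook, and let each receiver treat the other inputs as noise. By the random coding theorem, all the rates $I(v_k;\hat v_k)$ per block are approached simultaneously. Time sharing over cyclic shifts of the $K$ receivers makes the rates within each class equal.

Divide (\ref{eqn.block}) by $n\Delta+1$. As $n\to\infty$, the result tends to $(1-3\epsilon)R_j$. Letting $\epsilon\to0$ gives $R\in\cC_\delta$, and hence $\cN\subseteq\cC_\delta$.

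\subsection{An information inequality for many receivers}

Throughout this subsection fix $\eta\in(0,1)$.

\begin{definition}
A channel $W(dy|x)$ is \emph{dominated} by a pair of kernels $S(du|x)$ and $V(dy|u)$ if, for every $x$ and every test function $f$,
\begin{equation}\label{eqn.dom}
\ln\int f(y)^\eta\,W(dy|x)\leq\eta\int\ln Vf(u)\,S(du|x).
\end{equation}
\end{definition}

Domination persists when one kernel $A$ is applied to the outputs of both $W$ and $V$, because $A(f^\eta)\leq(Af)^\eta$.

The next lemma bounds the total information of any number of receivers by a cost that is paid only once.

\begin{lemma}\label{lemma.many}
Let $(\cH_i)_{i=0}^n$ be a filtration. Let $(\alpha_k)$ be finitely many independent, finite-valued, $\cH_0$-measurable messages. Let the input $X_i$ be $\cH_{i-1}$-measurable and the outputs $Y_{k,i}$ be $\cH_i$-measurable. Suppose that for each $i$ there are kernels $S_i$ and $V_{k,i}$ for which one of the following holds, conditionally on $\cH_{i-1}$.
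\begin{enumerate}
\item[(a)] A variable $U_i$ is drawn from $S_i(\cdot|X_i)$, and then the $Y_{k,i}$ are drawn independently from $V_{k,i}(\cdot|U_i)$.
\item[(b)] The $Y_{k,i}$ are independent with laws $W_{k,i}(\cdot|X_i)$, and each $W_{k,i}$ is dominated by $(S_i,V_{k,i})$.
\end{enumerate}
Then, for any probability measures $q_1,\dots,q_n$,
\begin{equation}
\sum_kI(\alpha_k;Y_k^n)\leq\frac1\eta\sum_{i=1}^n\bE\,c_i,\qquad c_i=D\bigl(S_i(\cdot|X_i)\,\|\,q_i\bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon\in(0,1)$. For each value $a$ of positive probability, put
\[
f_k(a,y^n)=(1-\epsilon)\frac{\bP(\alpha_k=a\,|\,Y_k^n=y^n)}{\bP(\alpha_k=a)}+\epsilon .
\]
This is a test function. It satisfies $\bE f_k(\alpha_k,y^n)=1$ for each fixed $y^n$, and
\begin{equation}\label{eqn.testinfo}
\bE\ln f_k(\alpha_k,Y_k^n)\geq I(\alpha_k;Y_k^n)+\ln(1-\epsilon).
\end{equation}

We keep the true outputs up to time $i$, and generate the later outputs of all receivers from one common sequence $u_{i+1}^n$. Define
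\begin{align}
f_{k,i}(y^i,u_{i+1}^n)&=\int f_k(\alpha_k,y^n)\prod_{s>i}V_{k,s}(dy_s|u_s),\\
\Phi_i&=\int\prod_kf_{k,i}(Y_k^i,u_{i+1}^n)^\eta\,q_{>i}(du_{i+1}^n),
\end{align}
where $q_{>i}=q_{i+1}\otimes\dots\otimes q_n$. We claim that
\begin{equation}\label{eqn.super}
\bE[\ln\Phi_i\,|\,\cH_{i-1}]\leq\ln\Phi_{i-1}+c_i .
\end{equation}

Write $g(u_i,u_{i+1}^n)=\prod_kf_{k,i-1}(Y_k^{i-1},u_i^n)^\eta$, so that $\Phi_{i-1}=\iint g\,dq_i\,dq_{>i}$. Note that $f_{k,i-1}$ is obtained by applying $V_{k,i}$ to $f_{k,i}$ in the variable $y_i$.

In case (a), independence and the inequality $V(f^\eta)\leq(Vf)^\eta$ give
\[
\bE[\Phi_i\,|\,\cH_{i-1},U_i]\leq\int g(U_i,u_{i+1}^n)\,dq_{>i}.
\]
Take logarithms and use Jensen's inequality. Then average over $U_i$ and apply (\ref{eqn.gibbs}). This proves (\ref{eqn.super}).

In case (b), fix $u_{i+1}^n$. Independence, (\ref{eqn.dom}) for each receiver, and (\ref{eqn.gibbs}) give
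\[
\bE\Bigl[\prod_kf_{k,i}(Y_k^i,u_{i+1}^n)^\eta\Bigm|\cH_{i-1}\Bigr]
\leq\exp\Bigl(\int\ln g(u,u_{i+1}^n)\,S_i(du|X_i)\Bigr)
\leq e^{c_i}\int g(u,u_{i+1}^n)\,q_i(du).
\]
Integrating against $q_{>i}$ yields $\bE[\Phi_i|\cH_{i-1}]\leq e^{c_i}\Phi_{i-1}$. Jensen's inequality again gives (\ref{eqn.super}).

For fixed $u^n$, the variables $f_{k,0}(u^n)$ are independent and have mean one. Hence $\bE\Phi_0\leq1$, and so $\bE\ln\Phi_0\leq0$. At the other end, $\ln\Phi_n=\eta\sum_k\ln f_k(\alpha_k,Y_k^n)$. Take expectations in (\ref{eqn.super}), sum over $i$, use (\ref{eqn.testinfo}), and let $\epsilon\to0$.
\end{IEEEproof}

By Lemma~\ref{lemma.borell}, the Gaussian channel $x\mapsto N(x,v)$ is dominated by
\begin{equation}\label{eqn.gaussdom}
S(\cdot|x)=N(x,(1-\eta)v),\qquad V(\cdot|u)=N(u,\eta v).
\end{equation}
For jumps we need a counterpart in which $V$ does not depend on the input. This is where the lower bound on the intensities is essential.

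\begin{lemma}\label{lemma.poisson}
Let $s>0$ and let $\theta=\theta_\eta$ be as in (\ref{eqn.B}). Then $\theta\leq1-\eta$, and the channel $\lambda\mapsto\mathsf{Poi}(s\lambda)$, $\lambda\in[1,\kappa]$, is dominated by
\begin{equation}
S(\cdot|\lambda)=\mathsf{Poi}\bigl(s(\lambda-\tfrac12)/\theta\bigr),\qquad V(\cdot|u)=\mathsf{Bin}(u,\theta)*\mathsf{Poi}(s/2).
\end{equation}
Moreover, $D(S(\cdot|\lambda)\|S(\cdot|\lambda'))\leq(2/\theta)\,s\,\lP(\lambda,\lambda')$ for $\lambda,\lambda'\in[1,\kappa]$.
\end{lemma}

\begin{IEEEproof}
Put $r_0=(2\kappa)^{1/(1-\eta)}$. Then $\theta$ is the slope of the chord of the concave function $r^{1-\eta}$ over $[1,r_0]$. Hence $\theta\leq1-\eta$, and
\[
r^{1-\eta}\leq1+\theta(r-1)\ \text{ on }(0,1],\qquad r^{1-\eta}\geq1+\theta(r-1)\ \text{ on }[1,r_0].
\]
Let $\zeta=(\lambda-\frac12)/\theta$ and
\[
\psi(r)=\zeta\ln\bigl(1+\theta(r-1)\bigr)+\frac{r-1}2-\lambda\,\frac{r^\eta-1}{\eta}.
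\]
Then $\psi(1)=0$ and
\[
\psi'(r)=\frac{\lambda-\frac12}{1+\theta(r-1)}+\frac12-\lambda r^{\eta-1}.
\]
The chord inequalities show that $\psi'\leq0$ on $(0,1]$ and $\psi'\geq0$ on $[1,r_0]$. For $r\geq r_0$ we have $\lambda r^{\eta-1}\leq\frac12$, so again $\psi'\geq0$. Thus $\psi\geq0$ on $(0,\infty)$.

We now interpolate between the two sides of (\ref{eqn.dom}). For a test function $f$ and $0\leq t\leq s$, define
\begin{align*}
h_{t,u}(y)&=\bE f\bigl(y+\mathsf{Bin}(u,\theta)+\mathsf{Poi}((s-t)/2)\bigr),\\
H(t,u)&=\bE\,h_{t,u}(\mathsf{Poi}(t\lambda))^\eta,\\
\Psi(t)&=\bE\ln H\bigl(t,\mathsf{Poi}((s-t)\zeta)\bigr),
\end{align*}
where the distributions stand for independent variables with those laws. The claim (\ref{eqn.dom}) reads $\Psi(s)\leq\Psi(0)$.

Let $r=h_{t,u}(y+1)/h_{t,u}(y)$. For bounded $\varphi$ we have $\frac{d}{da}\bE\varphi(\mathsf{Poi}(a))=\bE[\varphi(\mathsf{Poi}(a)+1)-\varphi(\mathsf{Poi}(a))]$. Consequently
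\[
\partial_th_{t,u}=-\tfrac12(r-1)h_{t,u},\qquad\text{and also}\qquad h_{t,u+1}=\bigl(1+\theta(r-1)\bigr)h_{t,u}.
\]
Write $\langle\cdot\rangle$ for the average over $y\sim\mathsf{Poi}(t\lambda)$ with weight $h_{t,u}(y)^\eta/H(t,u)$. All the functions $h_{t,u}$ lie between two fixed positive constants, so we may differentiate under the expectations. With $u\sim\mathsf{Poi}((s-t)\zeta)$, this gives
\[
\Psi'(t)=\bE\Bigl[\bigl\langle\lambda(r^\eta-1)-\tfrac\eta2(r-1)\bigr\rangle-\zeta\ln\bigl\langle(1+\theta(r-1))^\eta\bigr\rangle\Bigr]\leq-\eta\,\bE\langle\psi(r)\rangle\leq0,
\]
where the first inequality is Jensen's. This proves domination.

Finally, the divergence in the statement equals $(s/\theta)\,\lP(\lambda-\frac12,\lambda'-\frac12)$, and
\[
\lP(\lambda-\tfrac12,\lambda'-\tfrac12)=\int_{\lambda'}^{\lambda}\frac{\lambda-v}{v-\frac12}\,dv\leq2\int_{\lambda'}^{\lambda}\frac{\lambda-v}{v}\,dv=2\,\lP(\lambda,\lambda').
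\]
\end{IEEEproof}

\subsection{The outer bound in Theorem~\ref{thm.main}}

Fix $K$, a code of duration $T$ with feedback fraction $\delta$, and a class $j$. We show that
\begin{equation}\label{eqn.converse}
\sum_{k\text{ in classes }j,\dots,L}I(\alpha_k;Y_k)\leq\frac{1-\delta+\delta B_\eta}{\eta}\,\gamma_jCT .
\end{equation}
By Fano's inequality, this gives the second inclusion in (\ref{eqn.main}). We apply Lemma~\ref{lemma.many} to the receivers in the sum. The messages and fed-back outputs of the other receivers are simply included in the filtration.

\emph{Step 1: reduction to finitely many jump types.}
For each $x\in\cA\cup\{x^*\}$, round the function $\lambda-1$ toward zero to a multiple of $1/M$. The rounded function takes finitely many values and vanishes outside a set of finite $\nu$-measure. It converges to $\lambda-1$ in $L^2(\nu)$ as $M\to\infty$.

Run the same code with the rounded inputs. By (P1) and Pinsker's inequality, the joint law of the messages and outputs converges in total variation. The messages are finite-valued, so the mutual informations converge. By continuity and Lemma~\ref{lemma.single}, the rounded inputs satisfy $\ell(x,x^*)\leq C+o(1)$, and this is the only property of $C$ used below.

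We may therefore assume that there are finitely many disjoint sets $\Gamma$, each of finite positive measure, such that all the functions $\lambda$ are constant on each $\Gamma$ and equal to $1$ elsewhere.

\emph{Step 2: splitting the slots.}
Treat a slot of length $\Delta$ as several steps with the same input. One step reveals the continuous components of the outputs. One step for each $\Gamma$ reveals the jumps in $\Gamma$. A last step reveals the remaining jumps. Their law does not depend on the input, so this step is of type (a) with constant $U_i$ and has zero cost.

At SNR $\gamma_j$, the other steps have scalar sufficient statistics with laws
\begin{equation}\label{eqn.scalars}
N(\sqrt{\gamma_j}\beta\Delta,\Delta)\qquad\text{and}\qquad\mathsf{Poi}\bigl(\gamma_j\Delta\,\nu(\Gamma)\,\lambda|_\Gamma\bigr).
\end{equation}
By sufficiency and (P2), the output of any receiver of class $l\geq j$ in such a step can be generated from this scalar by a kernel that does not depend on the input. In each step we take $q_i=S_i(\cdot|x^*)$.

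\emph{Step 3: slots without feedback.}
In these slots we change the joint law of the outputs. We draw a single scalar $U_i$ as in (\ref{eqn.scalars}) and generate from it the outputs of all the receivers in the sum. The transmitter never sees these outputs. Hence the law of the inputs and the law of each pair $(\alpha_k,Y_k)$ are unchanged. These steps are now of type (a). Their total cost in a slot with input $x$ is $\gamma_j\Delta\,\ell(x,x^*)$.

\emph{Step 4: feedback slots.}
These steps are of type (b). For the Gaussian step use (\ref{eqn.gaussdom}); its cost is $\gamma_j\Delta\,\lG(\beta,\beta^*)/(1-\eta)$, where $x^*=(\beta^*,\lambda^*)$. For a jump step use Lemma~\ref{lemma.poisson} with $s=\gamma_j\Delta\nu(\Gamma)\lambda_-$ and input $\lambda|_\Gamma/\lambda_-\in[1,\kappa]$. Since $\lP$ is homogeneous of degree one, its cost is at most $(2/\theta_\eta)\gamma_j\Delta\int_\Gamma\lP(\lambda,\lambda^*)d\nu$. As $1/(1-\eta)\leq2/\theta_\eta$, the total cost of the slot is at most $B_\eta\gamma_j\Delta\,\ell(x,x^*)$.

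Let $F$ be the union of the feedback slots. Lemma~\ref{lemma.many} now gives
\begin{equation}\label{eqn.general}
\sum_{k\text{ in classes }j,\dots,L}I(\alpha_k;Y_k)\leq\frac{\gamma_j}{\eta}\Bigl[\int_{[0,T]\setminus F}\bE\,\ell(X_t,x^*)\,dt+B_\eta\int_F\bE\,\ell(X_t,x^*)\,dt\Bigr].
\end{equation}
Since $\ell(X_t,x^*)\leq C$, $B_\eta\geq1$ and $|F|\leq\delta T$, this proves (\ref{eqn.converse}).

Letting $\delta\to0$ and then $\eta\to1$ in (\ref{eqn.main}) gives $\cC_{0+}=\cN$. If $\nu=0$, the factor in (\ref{eqn.main}) is $1/\eta+\delta/(1-\eta)$, which equals $(1+\sqrt\delta)^2$ at $\eta=1/(1+\sqrt\delta)$. For $\delta=1$ and $\eta=\frac12$ the factor is $2B_{1/2}$, and $\theta_{1/2}=1/(2\kappa+1)$. This completes the proof of Theorem~\ref{thm.main}.

\subsection{Proofs of Theorem~\ref{thm.nofeedback} and Corollary~\ref{cor.gain}}

Time sharing and Lemma~\ref{lemma.single} achieve $\cT$. For the converse, consider a code without feedback. Let $M_j$ collect the messages of class $j$, and let $Y_\gamma$ be an output at SNR $\gamma$. Put
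\[
h_j(\gamma)=I(X^T;Y_\gamma\,|\,M_j,\dots,M_L),\qquad j=1,\dots,L+1,
\]
with no conditioning when $j=L+1$.

The information in $m$ conditionally i.i.d.\ observations is concave in $m$. By (P3), it follows that $h_j(\gamma')/\gamma'\leq h_j(\gamma)/\gamma$ whenever $\gamma'/\gamma\geq1$ is rational. By (P2), $h_j$ is nondecreasing, so the inequality extends to all $\gamma'\geq\gamma$.

The messages are independent and there is no feedback. Therefore
\[
\sum_{k\text{ in class }j}I(\alpha_k;Y_k)\leq I(M_j;Y_{\gamma_j}\,|\,M_{j+1},\dots,M_L)=h_{j+1}(\gamma_j)-h_j(\gamma_j).
\]
Divide by $\gamma_j$ and sum over $j$. For $j<L$ we have $h_{j+1}(\gamma_j)/\gamma_j\leq h_{j+1}(\gamma_{j+1})/\gamma_{j+1}$, so the sum telescopes. By (P1) and Lemma~\ref{lemma.single}, it is at most
\[
\frac{I(X^T;Y_{\gamma_L})}{\gamma_L}\leq\int_0^T\bE\,\ell(X_t,x^*)\,dt\leq CT .
\]
Fano's inequality proves Theorem~\ref{thm.nofeedback}.

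For Corollary~\ref{cor.gain}, summation by parts gives
\[
\sum_j\frac{R_j}{\gamma_j}=\frac1{\gamma_1}\sum_{l\geq1}R_l+\sum_{j=2}^L\Bigl(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Bigr)\sum_{l\geq j}R_l .
\]
The coefficients are nonnegative, and all the constraints of $\cN$ are tight at $R_j=(\gamma_j-\gamma_{j+1})C$. This gives the formula for $g_{0+}$. The bounds on $g_1$ follow from (\ref{eqn.main}). Each term $1-\gamma_j/\gamma_{j-1}$ is at most $1$, and it tends to $1$ as the SNRs separate. It is also at most $\ln(\gamma_{j-1}/\gamma_j)$, and geometrically spaced SNRs approach the sum of these bounds as $L\to\infty$.

\subsection{Proofs for the Gaussian channels}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.white}]
The alphabet $\{\pm\sqrt P\}$ satisfies the power constraint and has $C=P/2$. This gives the inner bounds. For the outer bounds take $x^*=0$, so that $\int_0^T\bE\,\ell(X_t,x^*)dt\leq PT/2$. The converse of Theorem~\ref{thm.nofeedback} applies unchanged. When $\nu=0$, the derivation of (\ref{eqn.general}) does not use the finiteness of the alphabet. With $\eta=\frac12$, its right side is at most $4\gamma_jPT/2$.
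\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.number}]
The bound without feedback is Theorem~\ref{thm.white} with one receiver per class. For the lower bound, rescale the SNRs so that $P=2$ and $C=1$. Fix $a>1$, and fix $\epsilon$ and $m$ as in the inner bound. For a constant $T_0$ put
\[
\gamma_j=a^{L-j},\qquad b_j=\bigl\lfloor(1-2\epsilon)(1-a^{-1})\gamma_jT_0/\ln2\bigr\rfloor .
\]
Then $(b_j+\dots+b_L)\ln2\leq(1-2\epsilon)\gamma_jT_0$.

As the data code, use disjoint rectangular pulses of energy $2T_0$ in an interval of length $T_0$. A decoder of class $j$ compares the normalized correlation with each of its candidate pulses to the threshold $(1-\epsilon)\sqrt{2\gamma_jT_0}$. By the union bound, it errs with probability at most
\[
e^{(1-2\epsilon)\gamma_jT_0}e^{-(1-\epsilon)^2\gamma_jT_0}+e^{-\epsilon^2\gamma_jT_0}\leq2e^{-\epsilon^2T_0}.
\]
Choose $T_0$ large in terms of $a$ and $\epsilon$ only. Then this probability is at most $\epsilon$, and (\ref{eqn.block}), divided by $T_0+1$, gives class $j$ a total rate of at least $(1-6\epsilon)(1-a^{-1})\gamma_j$. The gain is therefore at least $(1-6\epsilon)(1-a^{-1})L$.

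It remains to count the receivers. Each beacon uses the inputs $\pm\sqrt2$, lasts $1/L$, and carries $d\leq2T_0a^L$ bits. If $d\geq1$, the log-likelihood ratio of one bit is Gaussian under $\bP_0$, with positive mean and variance $8\gamma_j/(dL)\geq8/(dL)$. A standard Gaussian variable exceeds $u\geq0$ with probability at least $e^{-u^2-2}$. With $t=\ln(d/\epsilon)$ we obtain
\[
\ln(1/p_j)\leq d\,(t^2dL/8+2)=O(L^3a^{2L}).
\]
Thus $\sum_jK_j\leq\exp(O(L^3a^{2L}))$. For large $J$ this is at most $J$ if we take $L=\lfloor(1-\epsilon)\ln\ln J/(2\ln a)\rfloor$. Unused receivers get rate zero. The ratio of the gain to $\ln\ln J$ has lower limit at least
\[
(1-6\epsilon)(1-\epsilon)\,\frac{1-a^{-1}}{2\ln a}.
\]
This tends to $\frac12$ as $\epsilon\to0$ and $a\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.discrete}]
For the inner bound we need a beacon of bounded length. Map the $2^d$ strings to equally spaced points on the circle of radius $\sqrt P$ in $\bR^2$, and send the point in two channel uses. The decoder wakes if some string has posterior probability greater than $1-\epsilon$ under the uniform prior, and it then outputs that string.

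The points have equal norm. Far enough along the ray through a point, its posterior probability is therefore close to $1$. So the waking set is open and nonempty, and it has positive probability. By rotational symmetry, the waking probability and the conditional error probability do not depend on the string. Both conclusions of Lemma~\ref{lemma.beacon} follow.

For the data code, use i.i.d.\ Gaussian codewords of variance slightly below $P$, and replace by zero any codeword that violates the power constraint. Steps 2 to 4 of the inner bound then apply to blocks of $n+2L$ channel uses, of which $2L$ are fed back. Hence $\cC_\delta$ contains the right side of (\ref{eqn.discrete}) for every $\delta>0$.

For the outer bound, fix $j$ and let $P_i=\bE X_i^2$. Apply Lemma~\ref{lemma.many} to classes $j,\dots,L$ as before, with
\[
S_i(\cdot|x)=N(\sqrt{\gamma_j}\,x,v_i),\qquad q_i=N(0,v_i+\gamma_jP_i).
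\]
For a channel use without feedback, take $v_i=1$ and couple the outputs to get a step of type (a). For a channel use with feedback, take $v_i=1-\eta$; by (\ref{eqn.gaussdom}) the step is of type (b). In both cases
\[
\bE\,c_i=\tfrac12\ln(1+\gamma_jP_i/v_i)\leq\tfrac12\ln(1+\gamma_jP_i)+\tfrac12\ln(1/v_i).
\]
Concavity of the logarithm and Fano's inequality give
\[
\sum_{l\geq j}R_l\leq\frac1{2\eta}\Bigl[\ln(1+\gamma_jP)+\delta\ln\frac1{1-\eta}\Bigr].
\]
Letting $\delta\to0$ and then $\eta\to1$ proves (\ref{eqn.discrete}). For $\delta=1$, take $\eta=\frac12$ and use $\bE\,c_i\leq\frac12\ln(1+2\gamma_jP_i)$. Then $\sum_{l\geq j}R_l\leq\ln(1+2\gamma_jP)\leq4\cdot\frac12\ln(1+\gamma_jP)$.
\end{IEEEproof}

\section{Concluding remarks}\label{sec.conclusion}

Infinite divisibility plays two roles in these results. Without feedback, it makes information concave in the SNR and so forces time sharing. With feedback, it makes likelihood ratios unbounded over arbitrarily short times, which permits the beacon. Formula (\ref{eqn.jvw}) shows that a beacon gives each receiver very little information on average. The gain comes from an event that is rare for each receiver but likely to occur somewhere in a large class.

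The classes in our construction are far too large for practice. The feedback is also small only in a specific sense. It occupies a vanishing fraction of the time, and one bit per receiver per block would suffice. But the transmitter must learn which receiver woke, and we do not claim that the feedback rate summed over all receivers is small.

Three questions remain open. With full feedback, the region is determined here only up to a constant factor. Theorem~\ref{thm.number} is only a lower bound, and we do not know whether $\ln\ln J$ is the true order of the largest gain with $J$ receivers. Finally, the converse needs intensities bounded away from zero, so it does not cover the Poisson channel without dark current.

\end{document}
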